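# Two Documents per Parameter, Plus One: The Exact Condition for Generic Identifiability Across Analytic Click Models with Scalar Relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased Learning to Rank (ULTR) fits a click model to biased logs in order to recover relevance. Under the examination hypothesis, a perfect fit is guaranteed to recover it exactly when the *identifiability graph* (IG) of the dataset is connected. This criterion already fails under trust bias. We find the criterion for the whole class of click models in which relevance is a scalar and each bias factor selects an increasing analytic click curve through $k$ parameters. Perfect fits recover relevance up to an increasing transformation, for every such model, all increasing analytic true curves and almost every relevance vector, **if and only if the IG stays connected after any $2k$ query-document pairs are deleted**. The guarantee covers all fits, including those far from the truth, and allows a misspecified model. For a well-specified model without redundant parameters, at almost every parameter value, the dependence on $k$ is only local: cuts between large groups of bias factors need just seven shared pairs. Finally, for well-specified models with parameters in a compact set, independent random relevance and a sufficiently redundant dataset, we bound the error of every imperfect fit by its residuals and the effective resistance of the IG.

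## 1 Introduction

Click logs are abundant, but a click depends on how a document is displayed as well as on its relevance. ULTR separates the two by fitting a model of the form

$$P(\text{click})=F(\underbrace{r(x)}_{\text{relevance}},\ \underbrace{o(t)}_{\text{bias parameters}}),$$

where $x$ is a query-document feature and $t$ is a bias factor, such as a position or a context. The examination hypothesis takes $F(\rho,\theta)=\theta\rho$. Trust bias takes $F(\rho,\theta)=\theta_1\rho+\theta_2$ (Agarwal et al., 2019; Vardasbi et al., 2020). Logistic links, noise floors and saturation effects lead to nonlinear models with more parameters.

Fitting the clicks is not the same as recovering relevance (Oosterhuis, 2022). For the examination hypothesis, Chen et al. (2024) determined when it is enough. Their IG joins two bias factors whenever some feature is displayed under both, and relevance is identifiable exactly when this graph is connected. They left other click models and imperfect fits open. One extra parameter already defeats their criterion.

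**Example 1.** Two positions have click curves $0.8\rho+0.1$ and $0.2\rho+0.3$. A document of relevance $0.5$ is shown at both, so the IG is connected. A document of relevance $0.6$ is shown only at the first, and one of relevance $0.7$ only at the second. Replace the second curve by $0.6\rho+0.1$ and the relevance $0.7$ by $17/30$. Every observed click probability is unchanged, but the last two documents are now in the wrong order.

One could analyze each new model separately. However, a log is usually collected before the model is chosen, and the chosen model may be wrong. Nonlinear models can also have spurious solutions far from the truth, which a Jacobian test does not detect. This leads to the question: *which datasets make a perfect fit trustworthy, whatever click model is used?*

For scalar relevance and analytic click curves, the answer depends on one integer. Let $\lambda$ be the least number of features whose deletion disconnects the IG. Our contributions are as follows.

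1. We prove that $\lambda\ge 2k+1$ is necessary and sufficient for identifiability, at almost every relevance vector, across all $k$-parameter models and all true curves. We also find the exact worst-case dimension of the exceptional set (Theorem 1).
2. For well-specified models without redundant parameters and generic bias parameters, we show that only small sets of bias factors need this many shared features. All other cuts need at most seven (Theorem 2).
3. We determine the cost of repairing a dataset by swaps (Corollary 1). Under compactness, randomness and redundancy assumptions, we also bound the error of every imperfect fit (Theorem 3).

The main tool is an incidence bound for distinct analytic curves through points with independent abscissae (Lemma A.3).

## 2 Preliminaries

**Datasets.** Let $\mathcal X$ be a finite set of features and $\mathcal T$ a set of $n\ge2$ bias factors. A dataset is a set $\mathcal D\subseteq\mathcal X\times\mathcal T$ in which every feature and every bias factor appears. Put $N(x)=\{t:(x,t)\in\mathcal D\}$. For $S\subseteq\mathcal T$, define

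$$\partial S=\{x: N(x)\text{ meets both }S\text{ and }\mathcal T\setminus S\},\qquad \lambda=\min_{\emptyset\ne S\subsetneq\mathcal T}|\partial S|.$$

Thus $\lambda$ is the edge-connectivity of the hypergraph with hyperedges $N(x)$, and the IG is connected exactly when $\lambda\ge1$. It can be computed by $n-1$ maximum flows in the bipartite graph $\mathcal D$, with unit capacities on the features.

**Click models.** Fix an open interval $I$ of relevance values. A *click curve* is a real-analytic function $I\to\mathbb R$ with positive derivative. A *$k$-parameter click model* is a real-analytic $F:I\times\Theta\to\mathbb R$, with $\Theta\subseteq\mathbb R^k$ open and connected, such that every $F(\cdot,\theta)$ is a click curve. We do not require values in $[0,1]$, so $F$ may also be a logit. The model is *regular* if it has no redundant parameter: for every $\theta$, the $k$ functions $\partial_{\theta_j}F(\cdot,\theta)$ are linearly independent.

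The truth consists of a relevance vector $r\in I^{\mathcal X}$ and click curves $f_t$, and we observe $c(x,t)=f_t(r(x))$ for $(x,t)\in\mathcal D$. The model is *well specified* if $f_t=F(\cdot,o(t))$ for some $o\in\Theta^{\mathcal T}$. We assume this only where stated.

A *fit* is a pair $(r',o')\in I^{\mathcal X}\times\Theta^{\mathcal T}$. It is *perfect* if $F(r'(x),o'(t))=c(x,t)$ on $\mathcal D$. Each bias factor converts true relevance into fitted relevance through its *transition map*

$$\varphi_t=F(\cdot,o'(t))^{-1}\circ f_t .$$

This map is increasing and analytic on the open interval $J_t=\{\rho:f_t(\rho)\in F(I,o'(t))\}$. A fit is perfect exactly when $r'(x)=\varphi_t(r(x))$ for all $(x,t)\in\mathcal D$.

## 3 Identifiability

A perfect fit misleads us when different bias factors use different relevance scales.

**Definition 1 (Identifiability).** A perfect fit is *correct* if all its transition maps are the same function $\varphi$, with the same domain. The relevance vector $r$ is *identifiable* if every perfect fit is correct.

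A correct fit has $r'=\varphi\circ r$, so it orders all features correctly. It also predicts $f_t(r(x))$ exactly for every unobserved pair $(x,t)$. Under the examination hypothesis $\varphi$ is a scaling, and we recover the definition of Chen et al. (2024). Under trust bias $\varphi$ is affine.

Our main result is proved in Appendix A.2.

**Theorem 1 (Main result: equivalent condition across click models).** Let $k\ge1$.

(a) For every $k$-parameter click model and all true click curves, the set of unidentifiable $r\in I^{\mathcal X}$ has Hausdorff dimension at most $|\mathcal X|+2k-\lambda$.

(b) There are a $k$-parameter click model with values in $(0,1)$ and a true curve from that model, both depending only on $k$, with the following property. If every bias factor has this true curve, then on every dataset the unidentifiable set has dimension exactly $\min\{|\mathcal X|,\,|\mathcal X|+2k-\lambda\}$. If $\lambda\le2k$, it contains a nonempty open set. If in addition each bias factor has a feature seen nowhere else, this open set can be chosen so that some perfect fit reverses the order of two features.

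Consequently, **almost every $r$ is identifiable, for all $k$-parameter models and all true click curves, if and only if $\lambda\ge2k+1$.**

**Remark 1.** Part (a) does not assume that the model is right. When $\lambda\ge2k+1$, for almost every $r$, a model either fails to fit the clicks or recovers the ranking. There are only finitely many datasets on $\mathcal X\times\mathcal T$, so one null set serves for all of them. The logging policy may therefore depend on $r$. Restricting $r'$ or $o'$ to the outputs of a neural network only removes fits and preserves the guarantee.

**Remark 2.** Counting equations does not give this condition. Show each of $2k$ features under all $n$ bias factors. After eliminating $r'$, there are $2k(n-1)$ equations for $kn$ unknowns, yet part (b) applies for every $n$.

A particular model can need less than $2k+1$, as the examination hypothesis does. For $k\ge2$, however, no regular model lowers the threshold by more than one (proof in Appendix A.3).

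**Proposition 1.** Let $F$ be regular and well specified. If $\sum_x(|N(x)|-1)<k(n-1)$, then for almost every $(r,o)$ the relevance is unidentifiable. For every $k\ge2$, this happens on some datasets with $\lambda=2k-1$.

For trust bias, for example, $\lambda\ge5$ always suffices and $\lambda=3$ can fail.

The obstruction in Theorem 1(b) uses bias factors with equal true curves, as occurs when an irrelevant context is included in $t$. For generic bias parameters, a large group of bias factors has much less freedom. Given nonempty open sets $J\subseteq I$ and $U\subseteq\Theta$, with $J$ an interval, let $\mathfrak g(J,U)$ be the space of analytic $\xi:J\to\mathbb R$ such that

$$\xi\cdot\partial_\rho F(\cdot,\theta)\in\operatorname{span}\{\partial_{\theta_j}F(\cdot,\theta)\}_{j=1}^k\quad\text{on }J,\text{ for all }\theta\in U.$$

These are the infinitesimal changes of relevance scale that the bias parameters can absorb. The *symmetry dimension* $g$ is the largest dimension of such a space. It equals $1$ for the examination hypothesis and $2$ for trust bias. The next theorem is proved in Appendix A.4.

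**Theorem 2 (Generic bias parameters).** Let $F$ be regular and well specified. Then $g\le\min\{k,3\}$. Suppose that

$$|\partial S|\ \ge\ 2\max\{g,\ k+1-|S|\}+1\qquad\text{for all }\emptyset\ne S\subsetneq\mathcal T.$$

Then the relevance is identifiable for almost every $(r,o)$. In particular, this holds if $\lambda\ge7$ and every nonempty proper $S$ with $|S|\le k-3$ has $|\partial S|\ge2k+1$.

**Remark 3.** The two terms have different roles. Small sets must determine their own parameters. Links between large groups only have to align their relevance scales, which have at most three degrees of freedom however large $k$ is.

## 4 Dealing with unidentifiable datasets and imperfect fits

### 4.1 Node intervention

Chen et al. (2024) restore connectivity by swapping documents. Here a *swap* takes a feature seen under a single bias factor and also displays it under a second one. This adds one ordinary edge to the hypergraph. We assume that enough such features exist and that any two bias factors can be used.

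**Corollary 1.** A smallest set of swaps that yields the universal guarantee of Theorem 1 can be found in polynomial time. It has at most $kn+\lceil n/2\rceil$ swaps. If initially no feature is shared, every regular well-specified model needs at least $k(n-1)$ swaps to be identifiable at almost every parameter value.

Thus, starting from a log with no shared features, covering all $k$-parameter models costs about half a swap per bias factor more than covering any single regular one. The proof is in Appendix A.3.

### 4.2 Error propagation

For an imperfect fit, define the residuals

$$e(x,t)=F(\cdot,o'(t))^{-1}(c(x,t))-r'(x)=\varphi_t(r(x))-r'(x).$$

Each residual compares a debiased click probability with the fitted relevance, so it can be computed without knowing $r$.

Let $L_x$ be the orthogonal projection on $\mathbb R^{\mathcal T}$ with

$$v^\top L_xv=\min_{b\in\mathbb R}\sum_{t\in N(x)}(v_t-b)^2,$$

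and put $L=\sum_xL_x$. This is a weighted Laplacian of the IG. When the IG is connected, its effective resistance is

$$R(s,t)=(\mathbf 1_s-\mathbf 1_t)^\top L^+(\mathbf 1_s-\mathbf 1_t).$$

Let $\ell$ be the least number with $L_x\preceq\ell L$ for all $x$. A small $\ell$ means that no single feature carries much of the connectivity. The following theorem is proved in Appendix A.5.

**Theorem 3 (Error propagation).** Suppose $[0,1]\subset I$. Let $\Theta_0\subset\Theta$ be compact, with $F([0,1],\theta)\subseteq F(I,\theta')$ for all $\theta,\theta'\in\Theta_0$. There is a constant $B=B(F,\Theta_0)\ge1$ with the following property.

Fix a dataset with a connected IG. Let the $r(x)$ be independent, with values in $[0,1]$ and densities at least $\mu>0$ there. Put $q=\lceil B\sqrt{8/\mu}\rceil$. With probability at least $1-qn\exp(-\mu/(8q\ell))$, every well-specified truth $o\in\Theta_0^{\mathcal T}$ and every fit with $o'\in\Theta_0^{\mathcal T}$ satisfy

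$$\int_0^1(\varphi_s-\varphi_t)^2\,d\rho\ \le\ \frac8\mu\,R(s,t)\sum_{(x,u)\in\mathcal D}e(x,u)^2\qquad\text{for all }s,t\in\mathcal T.$$

**Remark 4.** For a fixed model and $\mu$, the probability is high once $1/\ell$ exceeds a constant times $\log n$. Under trust bias with $I=\mathbb R$, one can take $B=\sqrt{12}$.

The factor $R(s,t)$ cannot be improved. For $F=\rho+\theta$, take $o'=o-v$, where $v$ is a small multiple of $L^+(\mathbf 1_s-\mathbf 1_t)$. Let $r'(x)-r(x)$ be the mean of $v$ over $N(x)$. The left side then equals $R(s,t)\sum e^2$.

## 5 Related work

**Relevance recovery in ULTR.** Oosterhuis (2022) exhibited perfect click fits with wrong relevance, and Chen et al. (2024) gave the graph criterion for the examination hypothesis. Hager et al. (2025) treated additive two-tower models and showed that overlapping feature distributions can replace swaps. These criteria concern models that become additive after a change of scale.

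**Identifiability of analytic models.** Sontag (2002) proved that $2k+1$ generic experiments distinguish all distinguishable members of a $k$-parameter analytic family, and that this number is optimal. Alberti et al. (2026) extend the result to analytic inverse problems. Theorem 1 with two bias factors is essentially Sontag's theorem, and we follow his use of stratification. The new difficulty is the network. Two bias factors may share at most one feature, while one feature may involve arbitrarily many of them.

**Rigidity and incidence problems.** The trust-bias equations are the one-dimensional case of the lifting problem that Whiteley (1989) solved by a counting condition. Related counts for linear spaces of polynomials appear in the theory of higher-order MDS codes (Brakensiek et al., 2023). Both rely on linear structure.

Cruickshank et al. (2023) study rigidity under general polynomial measurements. Garamvölgyi et al. (2025) show that $O(d^3)$-connected patterns determine generic rank-$d$ matrices. This applies to vector-valued bilinear click models when every feature is displayed under many bias factors. Our ordering argument is in the spirit of Villányi's (2025) proof that highly connected graphs are rigid, but it uses a deterministic order and bounds the dimension of nonlinear solution families.

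**Effective resistance.** Resistance governs estimation from pairwise comparisons (Hendrickx et al., 2019). Theorem 3 combines the sampling idea of Spielman and Srivastava (2011) with a Bernstein-type inequality for analytic families (Roytwarf and Yomdin, 1997).

## 6 Conclusions

For scalar relevance and increasing analytic click curves, the minimum cut of a log determines how many bias parameters it can support across all models. It must contain two features per parameter, plus one. At generic parameters of a regular well-specified model, large cuts need only seven.

**Limitations and future work.** (1) Theorems 1 and 2 assume exact click probabilities and exclude a null set. Discrete relevance grades may lie in that set. (2) Theorem 1 is exact for the class of all $k$-parameter models. It does not classify the identifiable datasets of each individual model. (3) Theorem 3 needs more redundancy than Theorem 1, and its dataset must be chosen independently of the relevance. (4) Vector-valued relevance is not covered.

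# Appendix

## A Theoretical results

### A.1 An incidence bound for families of fits

**Ranks.** Let $A$ be a family of analytic functions on a connected analytic manifold $M$. Write $\operatorname{rk}A$ for the maximum, over points of $M$, of the dimension spanned by their differentials. The maximum is attained on an open dense set, so it is unchanged on passing to a nonempty open subset. Put

$$\operatorname{rk}(A\mid A')=\operatorname{rk}(A,A')-\operatorname{rk}A'.$$

By linear algebra, enlarging $A'$ cannot increase this number. We call a point *generic* if all of the finitely many ranks under discussion are attained there. We use three standard facts.

- **(F1)** The common zero set of finitely many analytic functions is a countable union of connected analytic submanifolds (Bierstone and Milman, 1988).
- **(F2)** Near a generic point, the common level set of $A'$ is a submanifold, called its *leaf*. On this leaf, $A$ has constant rank $\operatorname{rk}(A\mid A')$. This is the constant rank theorem, applied to finite subfamilies whose differentials span.
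- **(F3)** The image of an analytic map $A:M\to\mathbb R^p$ has Hausdorff dimension at most $\operatorname{rk}A$. Indeed, use the constant rank theorem where the rank is maximal, and use (F1) and induction on $\dim M$ elsewhere.

**Lemma A.1.** If $\varphi_s$ and $\varphi_t$ agree on a nonempty open interval, then $J_s=J_t$ and $\varphi_s=\varphi_t$.

*Proof.* The function $F(\varphi_s(\rho),o'(t))-f_t(\rho)$ is analytic on $J_s$ and vanishes on a subinterval. It therefore vanishes on $J_s$. Thus $J_s\subseteq J_t$, and the two maps agree on $J_s$. Now exchange $s$ and $t$. ∎

A perfect fit partitions $\mathcal T$ into *classes* with equal transition maps. It is correct exactly when there is one class.

A *family* is a connected analytic manifold $M$ with an analytic map $\omega\mapsto(r,r',o')$ whose values are perfect fits to the accompanying $r$. The true curves are fixed, except in Appendix A.4, where $o$ also varies analytically. By the implicit function theorem, $\varphi_t^\omega(\rho)$ is jointly analytic on the open set where it is defined.

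Call a family *uniform* if both of the following hold.

- Its partition $\mathcal P$ into classes does not depend on $\omega$.
- Each $C\in\mathcal P$ has a fixed open interval $K_C$ such that, for all $\omega$, the common map $\varphi_C^\omega$ is defined on $K_C$, and $r(x)\in K_C$ whenever $N(x)$ meets $C$.

For a uniform family, let $\Phi_C$ denote the functions $\omega\mapsto\varphi_C^\omega(\rho)$, for $\rho\in K_C$.

**Lemma A.2.** A family containing an incorrect fit has a nonempty connected open subset that is uniform with $|\mathcal P|\ge2$.

*Proof.* Choose $\omega_1$ with the largest number of classes. If $\varphi_s\ne\varphi_t$ at $\omega_1$, then Lemma A.1 gives $\rho\in J_s$ with $F(\varphi_s(\rho),o'(t))\ne f_t(\rho)$. This inequality persists near $\omega_1$. Nearby partitions therefore refine the one at $\omega_1$, and by maximality they equal it.

Choose $K_C$ to contain the relevant values $r(x)$ at $\omega_1$ and to have compact closure in the domain of $\varphi_C^{\omega_1}$. Both properties persist near $\omega_1$. ∎

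**Lemma A.3 (Incidence bound).** In a uniform family with fixed true curves, put $\kappa=|\mathcal X|-\operatorname{rk}r$. Then

$$\sum_{C\in\mathcal P}|\partial C|\ \le\ 2\sum_{C\in\mathcal P}\operatorname{rk}\Phi_C+\kappa|\mathcal P|.$$

*Proof.* List the features that meet at least two classes as $x_1,\dots,x_b$. We may assume $b\ge1$. Let $m_i$ be the number of classes meeting $N(x_i)$, and order the features so that

$$|\mathcal P|\ge m_1\ge\dots\ge m_b\ge2.$$

Then $\sum_C|\partial C|=\sum_im_i$. Define

$$z_i=(r(x_i),r'(x_i)),\qquad Z_i=(z_1,\dots,z_i),\qquad d_i=\operatorname{rk}(z_i\mid Z_{i-1})\in\{0,1,2\},$$

where $Z_0$ is empty. The point $z_i$ lies on the graphs of $m_i$ distinct maps $\varphi_C$.

**Step 1: the points carry many degrees of freedom.** We have

$$d_1+\dots+d_i=\operatorname{rk}Z_i\ge\operatorname{rk}(r(x_1),\dots,r(x_i))\ge i-\kappa.$$

Set $m_{b+1}=0$. Since the $m_i$ are nonincreasing, summation by parts gives

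$$\sum_im_i(d_i-1)=\sum_i(m_i-m_{i+1})(\operatorname{rk}Z_i-i)\ \ge\ -\kappa m_1\ \ge\ -\kappa|\mathcal P|.\tag{1}$$

**Step 2: each point uses up degrees of freedom of the curves.** Put

$$\Delta_{i,C}=\operatorname{rk}(\Phi_C\mid Z_{i-1})-\operatorname{rk}(\Phi_C\mid Z_i)=d_i-\operatorname{rk}(z_i\mid Z_{i-1},\Phi_C).$$

These are nonnegative integers. By telescoping, $\sum_i\Delta_{i,C}\le\operatorname{rk}\Phi_C$. We claim that

$$\sum_C\Delta_{i,C}\ \ge\ \tfrac12\,d_im_i.\tag{2}$$

This is immediate if $d_i=0$. Otherwise, work near a generic point $\omega_0$, and consider the $m_i$ classes that meet $N(x_i)$. For each such class $C$, on the leaf of $(Z_{i-1},\Phi_C)$ the point $z_i$ stays on the graph of the fixed function $\varphi_C^{\omega_0}$.

Suppose $d_i=2$. On that leaf $z_i$ has rank at most one, so $\Delta_{i,C}\ge1$ for all $m_i$ classes. This proves (2).

Suppose $d_i=1$. After shrinking, $z_i$ maps the leaf of $Z_{i-1}$ onto an embedded curve $Y$. If $\Delta_{i,C}=0$, then $z_i$ still has rank one on the smaller leaf of $(Z_{i-1},\Phi_C)$. Its image contains an arc of $Y$ around $z_i(\omega_0)$, and this arc lies on the graph of $\varphi_C^{\omega_0}$.

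If this happened for two classes, their graphs would share an arc, contradicting Lemma A.1. Hence $\sum_C\Delta_{i,C}\ge m_i-1\ge m_i/2$, which proves (2).

Combining (1) and (2),

$$\sum_im_i-\kappa|\mathcal P|\ \le\ \sum_id_im_i\ \le\ 2\sum_{i,C}\Delta_{i,C}\ \le\ 2\sum_C\operatorname{rk}\Phi_C.\qquad∎$$

### A.2 Proof for Theorem 1

**Step 1: part (a).** The triples $(r,r',o')$ that satisfy

$$F(r'(x),o'(t))=f_t(r(x))\qquad\text{for all }(x,t)\in\mathcal D$$

form an analytic set. By (F1), it is a countable union of families. Let $M$ be one that contains an incorrect fit, and pass to the uniform open subset given by Lemma A.2.

For any $t\in C$, the functions $\Phi_C$ depend only on $o'(t)$. Thus $\operatorname{rk}\Phi_C\le k$. Each class is a nonempty proper subset of $\mathcal T$, so $|\partial C|\ge\lambda$. Lemma A.3 gives

$$\lambda|\mathcal P|\le(2k+\kappa)|\mathcal P|.$$

Hence $\operatorname{rk}r\le|\mathcal X|+2k-\lambda$ on $M$. By (F3), $r(M)$ has at most this Hausdorff dimension. Every unidentifiable $r$ lies in one of these countably many images, which proves (a).

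**Step 2: two curves through $2k$ prescribed points.** For $\theta\in\mathbb R^k$, define

$$p_\theta(u)=\theta_1u^{2k}+\theta_1^2u^{2k-1}-\theta_1^3u^{2k-2}+\sum_{j=2}^k\theta_j\left(u^{2j-4}+\theta_1u^{2j-3}\right).$$

Given $u_1,\dots,u_{2k}$, we seek $\theta,\theta'$ with first coordinates $a>b$ such that

$$p_\theta(u)-p_{\theta'}(u)=(a-b)\prod_{i=1}^{2k}(u-u_i).\tag{3}$$

Let $\sigma_1,\sigma_2$ be the first two elementary symmetric polynomials of the $u_i$. The leading coefficients in (3) agree. The next two agree when $a+b=-\sigma_1$ and $a^2+ab+b^2=-\sigma_2$. Equivalently,

$$a+b=-\sigma_1,\qquad (a-b)^2=2\sum_iu_i^2-5\sigma_1^2.$$

The last expression is positive near $(\frac18,-\frac18,0,\dots,0)$. For each $j\ge2$, the two remaining coefficients prescribe $\theta_j-\theta_j'$ and $a\theta_j-b\theta'_j$. This linear system has determinant $a-b\ne0$.

Therefore (3) has a bounded continuous solution for $(u_i)$ in a small open box $U_0\subset(-\frac14,\frac14)^{2k}$. Let $\Theta$ be an open ball around $0$ that contains all these solutions.

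Put $H_\theta(u)=u+\varepsilon p_\theta(u)$. Choose $\varepsilon>0$ so small that $H_\theta'>0$ and $|H_\theta(u)-u|<\frac14$ on $(-1,1)$, for all $\theta\in\Theta$. Define

$$I=(-\tfrac12,\tfrac12),\qquad F(\rho,\theta)=\tfrac12\left(1+H_\theta^{-1}(\rho)\right).$$

This is a click model with values in $(0,1)$. Take $f_t=F(\cdot,0)$ for every $t$. Since $H_0$ is the identity, $\varphi_t=H_{o'(t)}$ on $(-\frac14,\frac14)$.

**Step 3: part (b).** Choose $S$ with $|\partial S|=\lambda$, and choose $(u_i)\in U_0$. Take any $r\in(-\frac14,\frac14)^{\mathcal X}$ whose values on $\partial S$ belong to $\{u_1,\dots,u_{2k}\}$. Set $o'=\theta$ on $S$ and $o'=\theta'$ elsewhere.

By (3), the definition $r'(x)=H_{o'(t)}(r(x))$ does not depend on the choice of $t\in N(x)$. The resulting fit is perfect. It is incorrect because $H_\theta\ne H_{\theta'}$.

If $\lambda\le2k$, give the features of $\partial S$ the values $u_1,\dots,u_\lambda$. As $(u_i)$ and the other coordinates of $r$ vary, we obtain an open set. If $\lambda>2k$, give $2k$ of these features the values $u_1,\dots,u_{2k}$, and give the rest the value $u_1$. We obtain a set of dimension $|\mathcal X|-\lambda+2k$. Part (a) supplies the matching upper bound.

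Finally, let $\lambda\le2k$, and suppose $x$ is seen only in $S$ and $y$ only outside $S$. Choose $u_*\in(-\frac14,\frac14)$ larger than all $u_i$. By (3), $H_\theta(u_*)>H_{\theta'}(u_*)$. Taking $r(x)<r(y)$ sufficiently close to $u_*$ gives $r'(x)>r'(y)$. These strict inequalities persist under small changes of $r$. ∎

### A.3 Proofs for Proposition 1 and Corollary 1

**Proposition 1.** The analytic map from $(r,o)$ to the observed click probabilities has maximal rank on an open set of full measure. At a point of this set, the nearby perfect fits form a manifold of dimension at least

$$|\mathcal X|+kn-|\mathcal D|>k.$$

Suppose all these fits are correct, and fix $t_1\in\mathcal T$. The value $o'(t_1)$ determines $\varphi$. It therefore determines $r'=\varphi\circ r$. It also determines every $F(\cdot,o'(t))$ on an interval, and hence on $I$.

By regularity, evaluation at $k$ suitable points has an invertible Jacobian in $\theta$, so $\theta\mapsto F(\cdot,\theta)$ is locally injective. Thus, near the truth, $o'(t_1)$ determines the whole fit. We have a continuous injection from a manifold of dimension greater than $k$ into $\mathbb R^k$, which contradicts invariance of domain.

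For $k\ge2$ and even $n>2k$, there is a $(2k-1)$-regular, $(2k-1)$-edge-connected graph on $n$ vertices (Harary, 1962). Use one feature per edge. Then $\lambda=2k-1$, and

$$\sum_x(|N(x)|-1)=(2k-1)n/2<k(n-1).\qquad∎$$

**Corollary 1.** By Theorem 1, the task is to add the fewest ordinary edges that make a hypergraph $(2k+1)$-edge-connected. Bang-Jensen and Jackson (1999) solve this problem in polynomial time.

For the upper bound, arrange the bias factors as $0,\dots,n-1$ on a cycle and take $k$ copies of that cycle. Add the chords $\{i,i+\lfloor n/2\rfloor\}$ for $0\le i<\lceil n/2\rceil$. A cut into two arcs contains $2k$ cycle edges and at least one chord. Every other cut contains at least $4k$ cycle edges.

The lower bound follows from Proposition 1, because each swap increases $\sum_x(|N(x)|-1)$ by one. ∎

### A.4 Proof for Theorem 2

**Step 1: $g\le\min\{k,3\}$.** Fix $\theta\in U$. Multiplication by $\partial_\rho F(\cdot,\theta)$ embeds $\mathfrak g(J,U)$ in a $k$-dimensional space, so $g\le k$.

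For $\xi\in\mathfrak g(J,U)$, regularity gives a unique $\eta:U\to\mathbb R^k$ such that the vector field $\xi(\rho)\partial_\rho+\eta(\theta)\cdot\partial_\theta$ annihilates $F$. The function $\eta$ is analytic, by Cramer's rule at $k$ suitable points of $J$. The commutator of two such fields has the same form and also annihilates $F$. Hence $\mathfrak g(J,U)$ is closed under the bracket

$$[\xi,\zeta]=\xi\zeta'-\xi'\zeta.$$

We now use Lie's classical argument. Suppose the dimension $d$ is at least $2$. Choose a basis whose vanishing orders at a point of $J$ are $\nu_1<\dots<\nu_d$. Every nonzero element has one of these orders. The bracket of the last two basis elements has order exactly $\nu_{d-1}+\nu_d-1$, which must be at most $\nu_d$. Thus $\nu_{d-1}\le1$, and so $d\le3$.

**Step 2: the freedom of one class.** Apply (F1) to the analytic set of perfect fits $(r,o,r',o')$. By (F3), it suffices to rule out a family that contains an incorrect fit and has $\operatorname{rk}(r,o)=|\mathcal X|+kn$. Suppose there is one, and make it uniform by Lemma A.2. We claim that

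$$\operatorname{rk}(\Phi_C\mid o)\le\max\{g,\ k+1-|C|\}\qquad\text{for every }C\in\mathcal P.\tag{4}$$

*Case 1: $\operatorname{rk}(o(t)\mid\Phi_C)\le k-1$ for all $t\in C$.* Fix $t_1\in C$. The functions $\Phi_C$ depend only on $(o(t_1),o'(t_1))$, so $\operatorname{rk}(o(t_1),\Phi_C)\le2k$. Adding the other members of $C$ one at a time gives

$$\operatorname{rk}(o|_C,\Phi_C)\le2k+(|C|-1)(k-1).$$

Subtracting $\operatorname{rk}(o|_C)=k|C|$ yields $\operatorname{rk}(\Phi_C\mid o|_C)\le k+1-|C|$. This implies (4).

*Case 2: $\operatorname{rk}(o(t)\mid\Phi_C)=k$ for some $t\in C$.* Let $p=\operatorname{rk}\Phi_C$. At a generic point, choose $\rho_1,\dots,\rho_p\in K_C$ such that the functions $u_j=\varphi_C(\rho_j)$ have independent differentials.

Locally, $\varphi_C$ on $K_C$ depends only on $u=(u_j)$, and we write it as $\varphi_u$. The map $(u,o(t))$ is a submersion, so it has a local analytic section $\omega(u,\theta)$. Let $\psi(u,\theta)$ be the value of $o'(t)$ along this section. Then

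$$F(\varphi_u(\rho),\psi(u,\theta))=F(\rho,\theta)\qquad(\rho\in K_C).\tag{5}$$

Differentiate (5) in $\theta$. A nonzero vector in the kernel of $\partial_\theta\psi$ would give a linear relation among the $\partial_{\theta_j}F(\cdot,\theta)$, contrary to regularity. So, for fixed $u$, the values of $\psi(u,\cdot)$ contain an open set $U$.

Next differentiate (5) in $u_j$. This gives

$$(\partial_{u_j}\varphi_u)\circ\varphi_u^{-1}\in\mathfrak g(\varphi_u(K_C),U).$$

These $p$ functions are independent because $\partial_{u_j}\varphi_u(\rho_i)=\delta_{ij}$. Hence $p\le g$, which proves (4).

**Step 3: conclusion.** Restrict to the leaf of $o$ through a generic point. This is a uniform family with fixed true curves. By (F2), $r$ has rank $|\mathcal X|$ on it, and $\Phi_C$ has rank $\operatorname{rk}(\Phi_C\mid o)$. Lemma A.3 with $\kappa=0$ gives

$$\sum_C|\partial C|\le2\sum_C\max\{g,\ k+1-|C|\},$$

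contrary to the hypothesis.

The last assertion of the theorem follows because the maximum is always at most $k$, and is at most $3$ when $|S|\ge k-2$. ∎

### A.5 Proof for Theorem 3

**Step 1: a uniform Bernstein inequality.** A difference of two transition maps has the form $h(\rho,w)$ with $w\in\Theta_0^4$. The function $h$ is analytic near the compact set $[0,1]\times\Theta_0^4$. We show that some $B\ge1$ satisfies

$$\sup_{[0,1]}|\partial_\rho h(\cdot,w)|\le B\,\|h(\cdot,w)\|_{L^2[0,1]}\qquad\text{for all }w\in\Theta_0^4.\tag{6}$$

Near a given $(\rho_0,w_0)$, extend $h$ holomorphically and write

$$h=\sum_ja_j(w)(\rho-\rho_0)^j.$$

Cauchy's estimates give $|a_j|\le C\epsilon^{-j}$ on a complex neighborhood $W$ of $w_0$, for some $\epsilon>0$. The ring of germs at $w_0$ is Noetherian, so finitely many coefficients $a_0,\dots,a_D$ generate the ideal of all the $a_j$.

We use Cartan's division theorem with bounds (Gunning and Rossi, 1965, Chapter II.D). It provides a fixed smaller neighborhood and a constant $C'$ such that every bounded holomorphic $a$ on $W$ whose germ lies in this ideal equals $\sum_{i\le D}b_ia_i$ on that neighborhood, with $|b_i|\le C'\sup_W|a|$. Consequently,

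$$|a_j(w)|\le C''\epsilon^{-j}A(w),\qquad A(w)=\max_{i\le D}|a_i(w)|.$$

If $A(w)=0$, then $h(\cdot,w)$ vanishes identically. The remaining functions $h(\cdot,w)/A(w)$ are uniformly bounded on $|\rho-\rho_0|\le\epsilon/2$. Each has a coefficient of modulus one among its first $D+1$, so no sequence of them converges locally uniformly to zero.

On $[0,1]\cap[\rho_0-\epsilon/4,\rho_0+\epsilon/4]$, their $L^2$ norms are therefore bounded below, by Montel's theorem. Their derivatives there are bounded above, by Cauchy's estimates. A finite cover of $[0,1]\times\Theta_0^4$ proves (6).

**Step 2: each relevance range sees the whole graph.** Divide $[0,1]$ into $q$ equal intervals $I_j$, and put $\mathcal X_j=\{x:r(x)\in I_j\}$.

The matrix Chernoff bound (Tropp, 2012) concerns independent positive semidefinite $d\times d$ matrices of norm at most $\ell$ whose expected sum is at least $\nu\,\mathrm{Id}$. It states that their sum is at least $(\nu/2)\,\mathrm{Id}$ except with probability $d\,e^{-\nu/(8\ell)}$.

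Apply it on the orthogonal complement of the constant vectors to the matrices

$$\mathbb 1[x\in\mathcal X_j]\,L^{-1/2}L_xL^{-1/2},$$

with $\nu=\mu/q$. A union bound shows that, with the probability stated in the theorem,

$$\sum_{x\in\mathcal X_j}L_x\succeq\frac{\mu}{2q}L\qquad\text{for all }j.\tag{7}$$

This event depends only on $r$.

**Step 3: a bound for every fit.** Assume (7), and take any truth and fit allowed by the theorem. Put

$$v(\rho)=(\varphi_t(\rho))_t,\qquad E_x=\int_0^1\|L_xv\|^2\,d\rho,\qquad E=\sum_xE_x.$$

We have

$$\|L_xv\|^2=\frac1{|N(x)|}\sum_{\{s,t\}\subseteq N(x)}(v_s-v_t)^2,$$

so (6) gives $\|L_xv'(\rho)\|\le B\sqrt{E_x}$. Also, taking $b=r'(x)$ in the definition of $L_x$ gives

$$\|L_xv(r(x))\|^2\le\sum_{t\in N(x)}e(x,t)^2.$$

For $\rho\in I_j$ and $x\in\mathcal X_j$, we have $|\rho-r(x)|\le1/q$. Hence (7) yields

$$\frac{\mu}{2q}\,v(\rho)^\top Lv(\rho)\le\sum_{x\in\mathcal X_j}\|L_xv(\rho)\|^2\le2\sum_{x\in\mathcal X_j}\Big(\sum_{t\in N(x)}e(x,t)^2+\frac{B^2}{q^2}E_x\Big).$$

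Average over $\rho\in I_j$ and sum over $j$. Since $q^2\ge8B^2/\mu$,

$$\frac\mu2E\le2\sum_{\mathcal D}e^2+\frac\mu4E,\qquad\text{so}\qquad E\le\frac8\mu\sum_{\mathcal D}e^2.$$

Finally, the Cauchy–Schwarz inequality gives $(v_s-v_t)^2\le R(s,t)\,v^\top Lv$. Integrating over $[0,1]$ completes the proof. ∎
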